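# On the Failure of Weak Convergence of the Extragradient Method from Every Non-Solution of a Pseudo-Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vuong proved that the extragradient method converges weakly for solvable variational inequalities with a pseudo-monotone, Lipschitz and sequentially weakly continuous mapping, and asked whether it converges strongly. We show that, in a separable infinite-dimensional Hilbert space, the last assumption cannot be removed and the conclusion cannot be strengthened, whatever non-solution is used as starting point. Given $0<\varepsilon<1$, we construct a smooth, Lipschitz, pseudo-monotone mapping on the whole space, with unique zero $0$, for which every extragradient sequence with admissible stepsizes has weak cluster points within $\varepsilon\|u^0\|$ of both $u^0$ and $-u^0$. The same mapping defeats every first-order method with bounded nonnegative long-run stepsizes and geometrically fading memory. A second mapping satisfies all of Vuong's assumptions on the unit ball, yet every extragradient sequence keeps a fraction $1-\varepsilon$ of its initial distance to the solution. No such uniform bound is possible for a monotone Lipschitz mapping whose unique solution is interior. Among rescalings of invertible skew-adjoint operators, we characterize when weak or strong convergence can fail from every non-solution.

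**Mathematics Subject Classification (2020).** 47J20, 47J25, 49J40, 65K15.

**Key words:** Variational inequality, extragradient method, pseudo-monotonicity, weak continuity, counterexample.

## 1 Introduction

Korpelevich's extragradient method [2] is a basic algorithm for variational inequalities (VIs). In finite dimensions it converges whenever the mapping is pseudo-monotone and Lipschitz continuous and a solution exists [3, Theorem 12.2.11]. Vuong [1] obtained weak convergence in Hilbert spaces under one more assumption, the sequential weak continuity of the mapping. He observed that monotone mappings do not need this assumption, and he left strong convergence as an open question. The assumption has since been used for other algorithms [4], and has been relaxed to weak lower semicontinuity of the norm of the mapping [5].

For monotone problems, there are many examples of convergence that is weak but not strong. They concern subgradient flows [6], the proximal point method [7, 9], alternating projections [8, 10] and, most recently, FISTA [11]. These results concern specially chosen starting points. Kopecká and Paszkiewicz [12] found three subspaces for which a product of projections diverges in norm from every nonzero point, but the order of the projections depends on the point. In all these examples the iterates still converge weakly.

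In this note we show that pseudo-monotone mappings allow much worse behaviour. Fix $0<\varepsilon<1$. In each example below, $0$ is the unique solution, and the stepsizes of the extragradient method range over all those admitted in [1].

- Without weak continuity, weak convergence can fail from every $u^0\ne0$. For one smooth, Lipschitz, pseudo-monotone mapping on the whole space, the iterates always have weak cluster points within $\varepsilon\|u^0\|$ of $u^0$ and of $-u^0$ (Theorem 4.2).
- For the same mapping, the evaluation points of a method with fading memory never converge weakly to the solution, unless they start there (Theorem 4.4). This class includes the extragradient, Popov and golden ratio methods with arbitrary bounded stepsizes, and the inertial extragradient method with inertia bounded away from $1$.
- Under all the assumptions of [1], on the unit ball, one can have $\|u^k\|\ge(1-\varepsilon)\|u^0\|$ for all $k$ and all $u^0$ (Theorem 4.6). This answers the question of [1] in the negative. A monotone Lipschitz mapping on the ball with unique solution $0$ admits no such bound with any positive constant (Proposition 4.7).

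We know of no earlier example in which weak convergence fails from every non-solution.

Our mappings have the form $F(u)=\phi(u)Au$, with $\phi$ scalar and $A$ skew-adjoint. Their pseudo-monotonicity is well known [13]. It is also known that discretizations with square-summable steps follow the flow of a monotone operator asymptotically; see [14]. The main step here is to construct one function $\phi$ that forces this behaviour uniformly over all starting points and stepsizes. The conditions on $A$ that permit this (Theorem 3.6) are the Hilbert space forms of mild mixing [15] and of mixing. To realize them we use coin-tossing measures, a classical source of continuous measures whose Fourier transform does not vanish at infinity; see [16] for background.

Sec. 2 fixes the notation. Sec. 3 describes the extragradient method for the mappings $\phi A$. The examples are given in Sec. 4, and Sec. 5 contains closing remarks.

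## 2 Preliminaries

Throughout, $H$ is a separable infinite-dimensional real Hilbert space, $B$ is its closed unit ball, and $\rightharpoonup$ denotes weak convergence. Let $K\subset H$ be nonempty, closed and convex, with projection $P_K$, and let $F:H\to H$. The solution set of $\mathrm{VI}(K,F)$ is
$$\mathrm{Sol}(K,F)=\{u\in K:\ \langle F(u),v-u\rangle\ge0\ \ \forall v\in K\}.$$
The mapping $F$ is *pseudo-monotone* if $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$ for all $u,v\in H$. It is *sequentially weakly continuous* if $u^k\rightharpoonup u$ implies $F(u^k)\rightharpoonup F(u)$.

**Definition 2.1** *Let $L>0$ be the smallest Lipschitz constant of $F$ on $K$. An* extragradient sequence *is a sequence generated from some $u^0\in K$ by*
$$\bar u^k=P_K(u^k-\lambda_kF(u^k)),\qquad u^{k+1}=P_K(u^k-\lambda_kF(\bar u^k)),$$
*where $\{\lambda_k\}\subset[a,b]$ for some $0<a\le b<1/L$. It is* nontrivial *if $u^0\notin\mathrm{Sol}(K,F)$.*

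**Proposition 2.2** ([1, Proposition 3.2 and Theorem 3.3]) *Let $F$ be pseudo-monotone on $H$ and Lipschitz continuous on $K$, and let $u^*\in\mathrm{Sol}(K,F)$. Every extragradient sequence satisfies*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(1-\lambda_k^2L^2)\|u^k-\bar u^k\|^2. \tag{2.1}$$
*If $F$ is also sequentially weakly continuous, the sequence converges weakly to a solution.*

By (2.1), $\|u^k-u^*\|$ is nonincreasing and $\sum_k\|u^k-\bar u^k\|^2<\infty$. Consequently every strong cluster point $u$ satisfies $u=P_K(u-\lambda F(u))$ for some $\lambda\in[a,b]$, and so is a solution.

From now on, except in Proposition 4.7, **$K$ is either $H$ or $B$**, and $A$ is an invertible bounded linear operator with $A^*=-A$ and $\|A\|\le1$. The operators $U_t=\exp(-tA)$, $t\in\mathbb R$, form a group of linear isometries. They preserve $K$, and
$$\|U_tu-u\|\le|t|\,\|u\|,\qquad\|U_tu-u+tAu\|\le\tfrac12t^2\|u\|. \tag{2.2}$$

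**Definition 2.3** *A* weight *is a continuous function $\phi:H\to[0,\infty[$, positive on $H\setminus\{0\}$, such that $F(u)=\phi(u)Au$ is Lipschitz continuous on $K$.*

**Remark 2.4** For every weight, $F$ is pseudo-monotone on $H$ and $\mathrm{Sol}(K,F)=\{0\}$. Indeed, $\langle F(u),v-u\rangle\ge0$ implies $\langle Au,v\rangle\ge0$, and then $\langle F(v),v-u\rangle=\phi(v)\langle Au,v\rangle\ge0$. A solution $u$ satisfies $\langle Au,v\rangle\ge0$ for all $v\in B$, so $u=0$.

**Definition 2.5** *A vector $u$ is* recurrent *if $U_{t_n}u\to u$ for some $t_n\to\infty$. It is* weakly stable *if $U_tu\rightharpoonup0$ as $t\to\infty$.*

Let $H(u)$ be the closed linear span of $\{A^nu:n\ge0\}$. The operators $U_t$ are isometries commuting with $A$, so each of these two properties passes from $u$ to every vector of $H(u)$.

## 3 The Extragradient Method for Rescaled Skew-Adjoint Operators

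We shall compare iterates with orbits of $U_t$. Suppose that points $x^k\in H$ and numbers $\mu_k,\delta_k\ge0$ satisfy
$$\|x^{k+1}-U_{\mu_k}x^k\|\le\delta_k\|x^k\|\qquad\forall k\ge0. \tag{3.1}$$
For such a sequence we always write
$$\tau_k=\sum_{j<k}\mu_j,\qquad\Delta_k=\sum_{j<k}\delta_j,\qquad v^k=U_{-\tau_k}x^k.$$
Then $\|v^{k+1}-v^k\|\le\delta_k\|v^k\|$, and induction on $k$ gives
$$\|v^k-v^l\|\le\big(\exp(\Delta_k-\Delta_l)-1\big)\|x^l\|\qquad\forall k\ge l. \tag{3.2}$$

If $\sum_k\delta_k<\infty$, then $v^k$ converges to some $v$. By (2.2),
$$\|U_tv-x^k\|\le\mu_k\|v\|+\|v-v^k\|\qquad\forall t\in[\tau_k,\tau_{k+1}].$$
If also $\mu_k\to0$, one of the following therefore holds:

- **(A1)** $\{\tau_k\}$ is bounded, and $\{x^k\}$ converges strongly to a vector of norm $\|v\|$.
- **(A2)** $\tau_k\to\infty$, and $\{x^k\}$ has the same weak cluster points, and the same strong cluster points, as $U_tv$ for $t\to\infty$.

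Now let $\{u^k\}$ be an extragradient sequence for $F=\phi A$, and put
$$\nu_k=\lambda_k\phi(u^k),\qquad\mu_k=\lambda_k\phi(\bar u^k),\qquad\delta_k=\mu_k(\nu_k+\mu_k/2). \tag{3.3}$$
The projection is nonexpansive, and both $u^k$ and $U_{\mu_k}u^k$ lie in $K$. Hence $\|\bar u^k-u^k\|\le\nu_k\|u^k\|$ and, by (2.2),
$$\|u^{k+1}-U_{\mu_k}u^k\|\le\|u^k-\mu_kA\bar u^k-U_{\mu_k}u^k\|\le\delta_k\|u^k\|.$$
Thus (3.1) holds with $x^k=u^k$.

**Proposition 3.1** *Let $\phi$ be any weight, and let $\{u^k\}$ be an extragradient sequence that does not converge strongly to $0$. Then $v^k$ converges to a nonzero vector $v\in H(u^0)$, and* (A2) *holds.*

**Proof** By (2.1), $\|u^k\|$ decreases to some $\ell>0$. We have $\bar u^k=s_k(u^k-\nu_kAu^k)$ with $0<s_k\le1$. Since $Au^k\perp u^k$,
$$\|u^k-\bar u^k\|^2=(1-s_k)^2\|u^k\|^2+s_k^2\nu_k^2\|Au^k\|^2.$$
The left side is summable and $A$ is invertible, so $s_k\to1$ and $\sum_k\nu_k^2<\infty$. Moreover, $\|\bar u^k\|\to\ell$ and
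$$\mu_k\|A\bar u^k\|=\lambda_k\|F(\bar u^k)\|\le\nu_k\|Au^k\|+\|u^k-\bar u^k\|.$$
Hence $\sum_k\mu_k^2<\infty$ and $\sum_k\delta_k<\infty$. It follows that $v^k\to v$ with $\|v\|=\ell$.

The projection $P_K$ multiplies each vector by a scalar, so all $u^k$ and $v^k$ lie in $H(u^0)$, and so does $v$. Finally, (A1) is impossible, because a strong limit must be the solution $0$. $\square$

To exclude strong convergence, we cover $H\setminus\{0\}$ by sets in which orbits spend a uniformly bounded time.

**Definition 3.2** *A* transient cover *is a sequence of even $C^\infty$ functions $\chi_n:H\to[0,1]$, each with bounded derivatives of every order, together with numbers $R_n\ge1$, such that the sets $W_n=\{\chi_n>0\}$ cover $H\setminus\{0\}$ and:*

- **(T1)** *$\|u\|\le R_n$ on $W_n\cap K$, and $\|\nabla\chi_n\|\le R_n$ on $H$;*
- **(T2)** *for every $u\in K$, the set $\{t\in\mathbb R:\operatorname{dist}(U_tu,W_n)\le1/R_n\}$ can be covered by at most $R_n$ intervals of length $1$;*
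- **(T3)** *a weakly null sequence has only finitely many terms in each $W_n$.*

**Lemma 3.3** (a) *If no nonzero vector is recurrent, there is a transient cover.*

(b) *If $K=B$ and every vector is weakly stable, there is a transient cover consisting of weakly continuous functions.*

**Proof** Let $\theta(s)=\exp(-1/s)$ for $s>0$, and $\theta(s)=0$ otherwise. Since $H$ is separable, every open cover of $H\setminus\{0\}$ has a countable subcover. So it suffices to find, for each $v\ne0$, one function $\chi$ with the required properties and $\chi(v)>0$.

(a) Choose $r,T>0$ such that $\|U_tv-v\|>4r$ for all $t\ge T$. Then $r<\|v\|/2$. Put
$$\chi(u)=\theta(r^2-\|u-v\|^2)+\theta(r^2-\|u+v\|^2).$$
Its support consists of two disjoint closed balls that miss $0$. These are weakly closed, which gives (T3).

If $U_su$ and $U_tu$ both lie within $2r$ of $v$, with $s\le t$, then $\|U_{t-s}v-v\|\le4r$, so $t-s<T$. The same holds for $-v$. Hence (T1) and (T2) hold with a sufficiently large constant.

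(b) Put $w=v/\|v\|$ and $r=\|v\|/3$, and define
$$\chi(u)=\theta(\langle u,w\rangle-2r)+\theta(-\langle u,w\rangle-2r).$$
This function is weakly continuous, and (T1) and (T3) are immediate.

Choose $T$ such that $|\langle U_tw,w\rangle|\le r^2/2$ for $|t|\ge T$, and let $u\in B$. Whenever $U_tu$ lies within $r$ of $\{\chi>0\}$, we have $|\langle U_tu,w\rangle|\ge r$. Suppose that $t_1,\dots,t_m$ are such times, at mutual distance at least $T$. With suitable signs,
$$mr\le\Big\langle u,\sum_j\pm U_{-t_j}w\Big\rangle\le\big(m+m^2r^2/2\big)^{1/2}.$$
Thus $m\le2/r^2$. Taking a maximal such family, we cover all these times by at most $2/r^2$ intervals of length $2T$. This gives (T2). $\square$

The next lemma is the key estimate. Errors made in one set $W_n$ can send a sequence back to another, so the time spent in the sets and the total error have to be bounded together.

**Lemma 3.4** *Fix a transient cover and $0<\varepsilon\le1$. Let $\gamma_n\ge0$ satisfy $\sum_n\gamma_nR_n^3\le\varepsilon/8$. Suppose that* (3.1) *holds with $x^k\in K$, $\mu_k\le1$ and*
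$$\delta_k\le\mu_k\sum_n\gamma_n\chi_n(x^k).$$
*Then $\Delta_k\le\varepsilon/2$ and $\|v^k-x^0\|\le\varepsilon\|x^0\|$ for all $k$.*

**Proof** We use $\exp(s)-1\le2s$ on $[0,1]$ and argue by induction. Assume that $\Delta_k\le\varepsilon/2$ for all $k<m$.

Fix $n$, and divide the indices $k<m$ with $x^k\in W_n$ into groups according to the value of $\lfloor2R_n^2\Delta_k\rfloor$. There are at most $R_n^2+1\le2R_n^2$ groups. Let $l$ be the first index of a group. For every $k$ in that group, (3.2) and (T1) give
$$\|x^k-U_{\tau_k}v^l\|=\|v^k-v^l\|\le2(\Delta_k-\Delta_l)R_n\le1/R_n.$$
By (T2), applied to $v^l\in K$, the times $\tau_k$ of the group lie in at most $R_n$ unit intervals. The intervals $[\tau_k,\tau_{k+1}[$ are disjoint and have lengths $\mu_k\le1$. So the sum of $\mu_k$ over the group is at most $2R_n$.

Summing over the groups and over $n$, we obtain
$$\Delta_m\le\sum_n\gamma_n\sum_{k<m,\ x^k\in W_n}\mu_k\le4\sum_n\gamma_nR_n^3\le\varepsilon/2.$$
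This completes the induction. The second assertion follows from (3.2) with $l=0$. $\square$

We can now define the weight. Given a transient cover and $0<\varepsilon<1$, choose $c_n>0$ so small that
$$\sum_nc_nR_n^3\le\frac{\varepsilon}{16},\qquad c_n\max_{j\le n}\,\sup_H\|D^j\chi_n\|\le2^{-n}.$$
Fix a unit vector $w$ and a number $M>0$, and set
$$\psi=\sum_nc_n\chi_n,\qquad\omega(u)=\frac{2+\cos(M\langle u,w\rangle)}{3},\qquad\phi=\omega\psi. \tag{3.4}$$
The factor $\omega$ serves only to make the smallest Lipschitz constant at least $1$, so that all admissible stepsizes are below $1$.

**Proposition 3.5** *The function $\phi$ in* (3.4) *is an even $C^\infty$ weight. It is weakly continuous if all the $\chi_n$ are. If $M$ is large enough, every extragradient sequence for $F=\phi A$ satisfies*
$$\|u^k-U_{\tau_k}u^0\|=\|v^k-u^0\|\le\varepsilon\|u^0\|\qquad\forall k. \tag{3.5}$$

**Proof** The series for $\psi$ and for each of its derivatives converges uniformly. This gives smoothness and the assertion on weak continuity. Evenness and positivity on $H\setminus\{0\}$ are clear.

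Both $\chi_n$ and $\nabla\chi_n$ vanish outside $W_n$. Differentiating and using (T1), we find that
$$u\mapsto\omega(u)\chi_n(u)Au\quad\text{is }(M+2)R_n^2\text{-Lipschitz on }K. \tag{3.6}$$
Hence $F$ is Lipschitz continuous on $K$. For $s\in[1/2,1]$,
$$\|F(sw)\|=\tfrac13\,s\,\psi(sw)\,\|Aw\|\,(2+\cos Ms).$$
The Lipschitz constant of this function of $s$ tends to infinity with $M$. Fix $M$ so that $L\ge1$.

Consider an extragradient sequence. Since $\lambda_k<1$ and $\phi\le\psi\le1/16$, we have $\nu_k\le\psi(u^k)$, $\mu_k\le\psi(\bar u^k)\le1$ and
$$\|\bar u^k-u^k\|\le\psi(u^k)\|u^k\|\le\|u^k\|/2.$$
If $\chi_n(\bar u^k)>0$, then $\|u^k\|\le2\|\bar u^k\|\le2R_n$. So for every $n$,
$$\chi_n(\bar u^k)\le\chi_n(u^k)+2R_n^2\psi(u^k).$$
Multiplying by $c_n$ and summing gives $\psi(\bar u^k)\le2\psi(u^k)$. By (3.3), $\delta_k\le2\mu_k\psi(u^k)$. Lemma 3.4 with $\gamma_n=2c_n$ now yields (3.5). $\square$

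The hypotheses of Lemma 3.3 are also necessary for failure from every non-solution.

**Theorem 3.6** *Let $A$ and $K\in\{H,B\}$ be as in Sec. 2.*

(a) *There is a weight for which no nontrivial extragradient sequence converges strongly if and only if no nonzero vector is recurrent.*

(b) *There is a weight for which no nontrivial extragradient sequence converges weakly if and only if no nonzero vector is recurrent or weakly stable.*

(c) *Let $K=B$. There is a weight for which $F$ is sequentially weakly continuous and no nontrivial extragradient sequence converges strongly if and only if every vector is weakly stable.*

**Proof** *Sufficiency.* Take the weight provided by Lemma 3.3 and Proposition 3.5. By (3.5), a nontrivial sequence stays away from $0$, its only possible strong limit. This settles (a) and (c).

For (b), suppose that $u^k\rightharpoonup u$. Proposition 3.1 gives $v\ne0$ with $U_tv\rightharpoonup u$. Then $U_su=u$ for all $s$, so $Au=0$ and $u=0$. Thus $v$ is weakly stable, a contradiction.

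*Necessity.* Let $\phi$ be any weight, and let $u^0\in K\setminus\{0\}$ be recurrent. If a sequence started at $u^0$ did not converge strongly to $0$, the vector $v\in H(u^0)$ of Proposition 3.1 would be recurrent. By (A2) it would be a nonzero strong cluster point, which is impossible. Similarly, if $u^0$ is weakly stable, Proposition 3.1 gives $u^k\rightharpoonup0$. This proves necessity in (a) and (b).

For (c), the weakly stable vectors form a closed $A$-invariant subspace $H_0$. As $A^*=-A$, the subspace $H_0^\perp$ is invariant too. Suppose that $H_0\ne H$, and start at a nonzero $u^0\in B\cap H_0^\perp$. If $F$ is sequentially weakly continuous, then $u^k\rightharpoonup0$ by Proposition 2.2. Were the convergence not strong, Proposition 3.1 would give a nonzero weakly stable vector in $H_0^\perp$, a contradiction. $\square$

## 4 The Counterexamples

Fix an integer $N\ge2$ and put $\eta=1/N$. On $\Omega=\{0,1\}^{\mathbb N}$, let the coordinates $\xi_1,\xi_2,\dots$ be independent with $\mathbb P(\xi_j=1)=\eta$, and set
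$$X=\sum_{j\ge1}2^{-j}\xi_j\in[0,1].$$
Then $\mathbb EX=\eta$. The law of $X$ has no atoms, since a number has at most two binary expansions.

We identify $H$ with the complex space $L^2(\Omega)$, equipped with the real inner product $\operatorname{Re}\mathbb E(u\bar v)$. Functions of finitely many coordinates are dense in it. Define
$$Au=-\tfrac{\mathrm i}{2}(1+\eta X)\,u,\qquad\text{so that}\qquad U_tu=e^{\mathrm it(1+\eta X)/2}\,u.$$
This operator is skew-adjoint and invertible, and $\|A\|\le1$.

**Lemma 4.1** (a) *No nonzero vector is recurrent.*

(b) *Let $t_n=4\pi N2^n$ and $\beta=\mathbb Ee^{2\pi\mathrm iX}$. Then $U_{t_n}u\rightharpoonup\beta u$ for every $u$. Moreover, $|\beta|\le1$, $|\beta-1|\le2\pi\eta$ and $\|U_{2\pi}+I\|\le\pi\eta$.*

(c) *If $N=2$, every vector is weakly stable.*

**Proof** (a) Let $u$ depend only on $\xi_1,\dots,\xi_m$, and put $s=\eta t/(4\pi)$. For large $t$ there is $j>m$ with $s2^{-j}\in[1/3,2/3]$. Integrating first over $\xi_j$ gives
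$$|\langle U_tu,u\rangle|\le\big|1-\eta+\eta e^{2\pi\mathrm is2^{-j}}\big|\,\|u\|^2\le\sigma\|u\|^2,\qquad\sigma=\sqrt{1-3\eta(1-\eta)}<1.$$
By density, $\limsup_{t\to\infty}|\langle U_tu,u\rangle|\le\sigma\|u\|^2$ for every $u\in H$. This excludes recurrence when $u\ne0$.

(b) The operator $U_{t_n}$ is multiplication by $e^{2\pi\mathrm iX_n}$, where $X_n=\sum_j2^{-j}\xi_{n+j}$. This variable has the law of $X$ and is independent of $\xi_1,\dots,\xi_n$. So $\langle U_{t_n}u,v\rangle=\langle\beta u,v\rangle$ when $u$ and $v$ depend only on these coordinates, and the weak limit follows by density. The estimates follow from $|e^{\mathrm is}-1|\le|s|$ and $U_{2\pi}u=-e^{\mathrm i\pi\eta X}u$.

(c) For $N=2$, the variable $X$ identifies $\Omega$ with $[0,1]$ under Lebesgue measure. Apply the Riemann–Lebesgue lemma. $\square$

A strongly biased coin gives the main result.

**Theorem 4.2** *Let $K=H$ and $0<\varepsilon<1$. There is an odd, $C^\infty$, Lipschitz continuous, pseudo-monotone mapping $F:H\to H$ with $\mathrm{Sol}(H,F)=\{0\}$ such that every extragradient sequence has weak cluster points $u_+$ and $u_-$ with*
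$$\|u_+-u^0\|\le\varepsilon\|u^0\|,\qquad\|u_-+u^0\|\le\varepsilon\|u^0\|.$$
*In particular, no nontrivial extragradient sequence converges weakly.*

**Proof** Take $N\ge6\pi/\varepsilon$. Lemmas 4.1(a) and 3.3(a) provide a transient cover. Let $F=\phi A$ be given by Proposition 3.5 with $\varepsilon/2$ in place of $\varepsilon$.

The case $u^0=0$ is trivial, so let $u^0\ne0$. By (3.5) and Proposition 3.1, (A2) holds with a vector $v$ such that $\|v-u^0\|\le\varepsilon\|u^0\|/2$. By Lemma 4.1(b), the times $t_n$ and $t_n+2\pi$ produce the weak cluster points $u_+=\beta v$ and $u_-=\beta U_{2\pi}v$, and
$$\|u_\pm\mp u^0\|\le(\varepsilon/2+3\pi\eta)\|u^0\|\le\varepsilon\|u^0\|.$$
These two points are distinct because $\varepsilon<1$. $\square$

The value $\varepsilon=0$ cannot be reached. By (2.1), all weak cluster points of a nontrivial sequence have norm at most $\|u^1\|<\|u^0\|$.

We next show that larger stepsizes, extrapolation and inertia do not restore convergence.

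**Definition 4.3** *A sequence $\{z^k\}$ is generated with* fading memory *if*
$$z^k=z^0-\sum_{j<k}h_{kj}F(z^j),$$
*where the real coefficients satisfy $|h_{kj}-h_j|\le C\rho^{k-j}$ for some $C\ge1$, $\rho\in\,]0,1[$ and long-run stepsizes $h_j\in[0,C]$.*

The $z^k$ are the points at which the method evaluates $F$. The coefficients and constants may depend on $F$ and on the run, so adaptive rules are allowed.

For the unconstrained extragradient method, take $z^{2k}=u^k$ and $z^{2k+1}=\bar u^k$. Then $h_{kj}$ is constant for $k\ge j+2$, so any bounded positive stepsizes are covered. On $K=H$, Tseng's method [17] and the subgradient extragradient method [18] coincide with it. Popov's method [19] and the golden ratio method [20], initialized at a single point, also have $h_{kj}$ constant for $k\ge j+2$.

In the inertial extragradient method, each step starts from $u^k+\theta_k(u^k-u^{k-1})$, with $u^{-1}=u^0$. The coefficients of $F(\bar u^j)$ are then partial sums of $\lambda_j(1+\theta_{j+1}+\theta_{j+1}\theta_{j+2}+\cdots)$. So this method is covered when $0\le\theta_k\le\bar\theta<1$.

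**Theorem 4.4** *Let $F$ be the mapping constructed in Theorem 4.2. No sequence generated with fading memory from a point $z^0\ne0$ converges weakly to the solution $0$.*

**Proof** Suppose that $z^k\rightharpoonup0$. Write $\phi_k=\phi(z^k)$ and $g_k=\|F(z^k)\|$.

*Step 1: the sequence never hits $0$.* If $p$ is an entire function with $p(0)=1$, then
$$p(A)z^0\ne0. \tag{4.1}$$
Indeed, $p(A)$ is multiplication by $p(-\mathrm i(1+\eta X)/2)$. This is almost surely nonzero, because $p$ has countably many zeros and $X$ has no atoms. Now $z^k=p_k(A)z^0$ for the polynomials
$$p_k(\zeta)=1-\zeta\sum_{j<k}h_{kj}\phi_jp_j(\zeta).$$
Hence $z^k\ne0$ for all $k$.

*Step 2: an auxiliary sequence.* Put
$$x^k=z^0-\sum_{j<k}h_jF(z^j),\qquad d_k=C\sum_{j<k}\rho^{k-j}g_j.$$
Then
$$\|z^k-x^k\|\le d_k,\qquad d_{k+1}\le\rho d_k+Cg_k,\qquad\|z^{k+1}-z^k\|\le d_k+d_{k+1}+Cg_k. \tag{4.2}$$
By (T3), $\phi_k\to0$. As $\{z^k\}$ is bounded, we get $g_k\to0$, $d_k\to0$ and $x^k\rightharpoonup0$.

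For each $m$, both sequences therefore eventually avoid $W_1,\dots,W_m$. Outside these sets, $\phi$ equals $\phi^{(m)}=\omega\sum_{n>m}c_n\chi_n$. By (T1) and (3.6), the Lipschitz constants of $\phi^{(m)}$ and of $\phi^{(m)}A$ tend to $0$ as $m\to\infty$. So there are $\kappa_k\to0$ with
$$|g_{k+1}-g_k|\le\kappa_k\|z^{k+1}-z^k\|,\qquad|\phi(x^k)-\phi_k|\le\kappa_kd_k. \tag{4.3}$$

*Step 3: $d_k\le Dg_k$ for all large $k$, where $D=2C/(1-\rho)$.* Put $q=\rho+C/D=(1+\rho)/2$. If $d_k\le Dg_k$, then (4.2) and (4.3) give
$$d_{k+1}\le qDg_k,\qquad g_{k+1}\ge(1-3D\kappa_k)g_k.$$
So for large $k$ the inequality passes from $k$ to $k+1$.

If the claim were false, we would thus have $d_k>Dg_k$, and hence $d_{k+1}\le qd_k$, for all large $k$. By (4.2), $\|z^{k+1}-z^k\|=O(q^k)$. The weak limit is $0$, so $\|z^k\|=O(q^k)$. The function $\phi$ is Lipschitz continuous, and $\phi(0)=0$ by (T3). Thus $\sum_k\phi_k<\infty$.

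Since $|h_{kj}|\le2C$, induction gives
$$|p_k(\zeta)|\le\prod_{j<k}(1+2C|\zeta|\phi_j)\le\exp\Big(2C|\zeta|\sum_j\phi_j\Big).$$
By Montel's theorem, a subsequence of $\{p_k\}$ converges locally uniformly to an entire function $p$ with $p(0)=1$. Then $p(A)z^0=\lim z^k=0$, contrary to (4.1). This proves the claim.

*Step 4: conclusion.* For large $k$ we have $d_k\le D\phi_k\|z^k\|$. With (4.2) and (4.3), this yields
$$\|z^k\|\le2\|x^k\|,\qquad\phi_k\le2\phi(x^k)\le2\psi(x^k)$$
for large $k$. In particular $x^k\ne0$ for these $k$, by Step 1.

Put $\mu_k=h_k\phi_k$. Then $\mu_k\ge0$, $\mu_k\to0$ and $x^{k+1}=x^k-\mu_kAz^k$. By (2.2), for large $k$,
$$\|x^{k+1}-U_{\mu_k}x^k\|\le\mu_kd_k+\tfrac12\mu_k^2\|x^k\|\le3D\mu_k\phi_k\|x^k\|\le6D\mu_k\psi(x^k)\|x^k\|.$$

Choose $m$ with $6D\sum_{n>m}c_nR_n^3\le1/16$. Then choose $k_0$ such that, for $k\ge k_0$, the preceding estimates hold, $\mu_k\le1$, and $x^k\notin W_1\cup\dots\cup W_m$. Lemma 3.4 applies to $\{x^k\}_{k\ge k_0}$ with $\varepsilon=1/2$, with $\gamma_n=0$ for $n\le m$, and with $\gamma_n=6Dc_n$ for $n>m$.

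Hence (A1) or (A2) holds with $\|v\|\ge\|x^{k_0}\|/2>0$. Under (A1), $\{x^k\}$ has a nonzero strong limit. Under (A2), it has the weak cluster point $\beta v$, which is nonzero because $|\beta-1|\le2\pi\eta<1$. Both cases contradict $x^k\rightharpoonup0$. $\square$

**Remark 4.5** By (T3), this mapping satisfies $\|F(z^k)\|\to0$ whenever $z^k\rightharpoonup0$. So in [1] it would not suffice to assume weak continuity, or even weak-to-norm continuity, at the solutions only.

The bound on the coefficients in Theorem 4.4 is needed. Dividing each value $F(z)$ by $\phi(z)$ gives the extragradient method for $A$, which converges linearly by (2.1) and the invertibility of $A$. The theorem also makes no claim about anchored methods of Halpern type.

A fair coin answers the question on strong convergence.

**Theorem 4.6** *Let $K=B$ and $0<\varepsilon<1$. There is an odd $C^\infty$ mapping $F$, pseudo-monotone and sequentially weakly continuous on $H$ and Lipschitz continuous on $B$, with $\mathrm{Sol}(B,F)=\{0\}$, such that every extragradient sequence satisfies*
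$$u^k\rightharpoonup0\qquad\text{and}\qquad\|u^k\|\ge(1-\varepsilon)\|u^0\|\quad\forall k.$$

**Proof** Take $N=2$. Lemmas 4.1(c) and 3.3(b) and Proposition 3.5 give an even, smooth, weakly continuous weight $\phi$. Then $F=\phi A$ is sequentially weakly continuous. Weak convergence follows from Proposition 2.2, and the lower bound follows from (3.5). $\square$

The uniformity in Theorem 4.6 cannot occur for monotone mappings.

**Proposition 4.7** *Let $K\supset B$ be closed and convex. Let $F:H\to H$ be monotone, and Lipschitz continuous on $K$, with $\mathrm{Sol}(K,F)=\{0\}$. For every $\delta>0$ there is an extragradient sequence with $\lambda_k=1/(2L)$, $\|u^0\|>1/6$ and $\lim_k\|u^k\|\le\delta$.*

**Proof** We run the method backwards. Put $\lambda=1/(2L)$, and note that $F(0)=0$ because $0$ is an interior solution.

For $\|x\|\le2/3$, the point $\bar x=x-\lambda F(x)$ lies in $B$, and $x\mapsto\lambda F(\bar x)$ is $3/4$-Lipschitz on this ball. If $\|y\|\le1/6$, the map $x\mapsto y+\lambda F(\bar x)$ is therefore a contraction of $\frac23B$ into itself. One extragradient step sends its fixed point $x$ to $y$, and both projections are inactive.

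We recall why $\|F(y)\|\le\|F(x)\|$; see [21, 22]. Monotonicity gives $\langle F(y)-F(x),F(\bar x)\rangle\le0$. Lipschitz continuity gives $\|F(y)-F(\bar x)\|\le\|F(x)-F(\bar x)\|$. Squaring the latter inequality, we obtain
$$\|F(y)\|^2-\|F(x)\|^2\le2\langle F(y)-F(x),F(\bar x)\rangle\le0.$$

Start from $y^0$ with $0<\|y^0\|\le\min\{\delta,1/6\}$. Then $F(y^0)\ne0$, since $y^0$ is not a solution. Take successive preimages as long as the norm is at most $1/6$. By (2.1), each preimage increases the squared norm by at least $\frac34\lambda^2\|F(y^0)\|^2$. After finitely many steps we reach a point $u^0$ with $\|u^0\|>1/6$. Its extragradient sequence passes through $y^0$, and the norms do not increase afterwards. $\square$

## 5 Conclusions

Sequential weak continuity cannot be deleted from the theorem of [1]. Without it, one smooth Lipschitz pseudo-monotone mapping prevents every method with fading memory from converging weakly to the solution from any other point. With it, the extragradient method may still gain only an arbitrarily small fraction of the initial distance, uniformly over starting points and admissible stepsizes.

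The second example is posed on a ball, and its mapping is only claimed to be Lipschitz continuous there. We do not know whether the uniform bound of Theorem 4.6 can hold for $K=H$ with a globally Lipschitz, sequentially weakly continuous, pseudo-monotone mapping.
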